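# A Minimax Analysis of Expected Sarsa

Claude

*Autonomous unpublished manuscript*

Abstract— **Van Seijen, van Hasselt, Whiteson and Wiering proved that Expected Sarsa converges, without a rate. This paper determines, up to logarithms, how fast it can converge. Let $H=1/(1-\gamma)$. With a policy derived from a running average of its own table, the unmodified update reaches any accuracy $\varepsilon\le1$ after $\tilde O(H^3/\varepsilon^2)$ updates per state-action pair. This is minimax optimal, and a factor $H$ below what Q-learning needs. The guarantee covers the last table and the final policy, and it allows arbitrary history-dependent behavior, including on-policy behavior. We also show that the choice of policy is essential. With epsilon-greedy or Boltzmann policies based on the current table, synchronous Expected Sarsa needs order $H^4/\varepsilon^2$ updates under every deterministic schedule of learning rates and exploration.**

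## I. Introduction

A *reinforcement learning* agent has to improve its decisions using only sampled rewards and transitions [1]. *Temporal-difference* methods do so by moving one entry of a table of action values toward a target after each transition. Q-learning [2] builds the target from the largest entry of the next state, and Sarsa [3] from the entry of the next action. *Expected Sarsa* uses the mean of the entries under the agent's policy.

Van Seijen et al. [4, Theorem 1] showed that Expected Sarsa converges to the optimal action values in a finite discounted problem. They assume bounded rewards, the usual conditions on the learning rates, and a policy that explores forever and becomes greedy in the limit. Their theorem gives no rate, so it does not separate Expected Sarsa from Q-learning.

Much is now known about rates. Write $H=1/(1-\gamma)$ for the effective horizon. In the worst case, any method needs order $H^3/\varepsilon^2$ samples per state-action pair to reach a small error $\varepsilon$ [5]. Li et al. [6] showed that the plain temporal-difference update attains this rate when there is only one action. With several actions, Q-learning attains $\tilde O(H^4/\varepsilon^2)$, and this is tight for constant and rescaled linear learning rates. Peng [7] obtains the same power of $H$ along a Markov trajectory. Nanda and Chen [8] give finite-time bounds for Q-learning under changing behavior.

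Model-free methods can attain $H^3$ by adding control variates to the target [9]–[11], and recent work treats accuracies $\varepsilon>1$ as well [12], [13]. Averaging the output of Q-learning gives the optimal leading term under a regularity condition on the optimal policy [14].

The work closest to ours averages action values inside value iteration [15]–[17]. In particular, acting greedily on such an average was proposed by Vieillard et al. [16]. Kozuno et al. [17] proved a method of this kind minimax optimal. It uses synchronous batches from a simulator. Its guarantee requires $\varepsilon\le1/H$ for a stationary policy and $\varepsilon\le H^{-1/2}$ for a nonstationary one.

In this paper, we show that the one-transition update of [4] attains the optimal rate for all $\varepsilon\le1$. We choose only its policy and learning rates. We assume no action gap, no unique optimal policy and no stationary behavior. To our knowledge, this is the first minimax bound for the last iterate of an unmodified one-step temporal-difference update in control. We also extend the $H^4$ lower bound of [6] from Q-learning to Expected Sarsa with the standard exploration rules, and to all deterministic learning-rate schedules.

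## II. Background

Consider a Markov decision process (MDP) with finite sets $S$ of states and $A$ of actions, and discount factor $\gamma\in(0,1)$. Let $X=S\times A$. Executing a pair $x=(s,a)$ produces a reward $r$ and a next state $s'$, whose joint law depends only on $x$. Bounded rewards are rescaled to $[0,1]$. For $v:S\to\mathbb R$, write

$$Pv(x)=E\{v(s')\mid x\},\qquad Tv(x)=E\{r\mid x\}+\gamma Pv(x).$$

The values of a policy $\pi$ are $V^\pi$ and $Q^\pi$. The optimal values satisfy $Q^*=TV^*$ and $V^*(s)=\max_aQ^*(s,a)$. Norms are maximum norms, inequalities between functions hold entrywise, and $\tilde O$ hides logarithmic factors.

Expected Sarsa with *estimation policy* $\pi_t$ performs the update

$$Q(s_t,a_t)\leftarrow Q(s_t,a_t)+\alpha_t\Big[r_{t+1}+\gamma\sum_a\pi_t(s_{t+1},a)Q(s_{t+1},a)-Q(s_t,a_t)\Big].\tag{1}$$

The *behavior* is the rule that selects the executed pairs. In the on-policy case, actions are drawn from $\pi_t$. We allow any rule that depends on the past. We also allow *synchronous* sweeps, in which every pair receives one independent sample and all targets are read from the table as it stood before the sweep.

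## III. Expected Sarsa with an Averaged Policy

A greedy policy favors entries that happen to be too high, which biases the target upward [18]. We therefore select actions with a slowly moving average of the table. The target in (1) still uses the current table.

Fix an accuracy $\varepsilon\in(0,1]$, a confidence parameter $\delta\in(0,1)$ and an integer $m\ge1$. The basic case is $m=1$. Set

$$\eta=\frac{\varepsilon}{20},\qquad L=7\ln\frac{|X|H}{\eta\delta},\qquad \theta=\frac{\eta}{5H^2},\qquad \alpha=\min\Big\{\theta,\frac{m\eta^2}{4H^2L}\Big\},$$

$$\beta=\frac{\alpha}{H},\qquad \rho=1-\frac\beta4,\qquad n=\Big\lceil\frac{4H}{\alpha}\ln\frac{15H^2}{\eta}\Big\rceil.$$

Time is divided into *rounds*. A round ends once every pair has been executed $m$ times in it. The first $m$ visits to a pair use (1) with $\alpha_t=\alpha/m$, and further visits in that round use $\alpha_t=0$.

During a round, each state has a fixed *base action*. The estimation policy takes the base action with probability $1-\theta$ and a uniformly random action otherwise.

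Let $Q_k$ be the table at the start of round $k$. Define

$$\bar Q_0=Q_0,\qquad \bar Q_{k+1}=(1-\beta)\bar Q_k+\beta Q_k,\qquad \bar V_k(s)=\max_a\bar Q_k(s,a),$$

and let $a_k(s)$ be an action attaining this maximum.

**Algorithm 1** Expected Sarsa with an averaged policy

1. *Averaging phase.* For $k=0,\dots,n-1$, run one round with base actions $a_k$.
2. For each state $s$, set $\hat\pi(s)=a_k(s)$, where $k\in\{0,\dots,n\}$ maximizes $\bar V_k(s)-6H^2\rho^k$.
3. *Evaluation phase.* Run $n$ more rounds with base actions $\hat\pi$.

The maximum in line 2 can be maintained during the first phase. Besides $Q$ and the visit counters, the agent stores one table $\bar Q$, and one number and one action per state.

## IV. Convergence

This section proves the optimal rate. We begin with three lemmas. The first is a standard consequence of Freedman's inequality [19].

**Lemma 1:** Let a martingale start at zero and have increments bounded in absolute value by $b$. If its conditional variances sum to at most $v$, then its final value exceeds $\sqrt{2vL}+bL$ in absolute value with probability at most $2e^{-L}$.

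The second lemma is a form of the total variance bound [5] that holds for all actions at once. Let $\sigma^2(x)$ be the variance of $r+\gamma V^*(s')$ given $x$, and put $w=\sigma+\sqrt H$.

**Lemma 2:** There are functions $\phi:S\to[0,2H^2]$ and $\psi:S\to[0,\frac52H^{3/2}]$ such that, for every $x=(s,a)$,

$$\sigma^2(x)+\gamma P\phi(x)\le\phi(s),\qquad w(x)+\gamma P\psi(x)\le\psi(s).$$

*Proof:* Let $W=H-V^*$, which takes values in $[0,H]$. The variable $1-r+\gamma W(s')$ has variance $\sigma^2(x)$ and mean $H-Q^*(x)\ge W(s)$. Hence

$$\sigma^2(x)\le 1+2\gamma H+\gamma^2P(W^2)(x)-W(s)^2\le2H+\gamma P(W^2)(x)-W(s)^2.$$

So we can take $\phi=2H^2-W^2$. Since $w\le\sigma^2/(2\sqrt H)+\frac32\sqrt H$, we can then take $\psi=\phi/(2\sqrt H)+\frac32H^{3/2}$. ∎

For a sequence $u$ and $\lambda\in\{\alpha,\beta\}$, define the exponential average

$$F_k^\lambda u=\sum_{j<k}\lambda(1-\lambda)^{k-1-j}u_j.$$

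Summing geometric series gives

$$F^\lambda_k(\rho^j)\le\tfrac43\rho^k,\qquad F^\lambda_k(\rho^{2j})\le2\rho^{2k}.\tag{2}$$

The third lemma separates averaged noise from a contraction, in the manner of Tsitsiklis [20].

**Lemma 3:** Suppose that $Y_{j+1}=(1-\alpha)Y_j+\alpha(\gamma Pf_j+u_j)$, where $|f_j(s)|\le\max_a|Y_j(s,a)|$. Let $\kappa,b\ge0$. If $|F_j^\alpha u|\le\kappa w+b\rho^j$ for all $j\le k$, then

$$\|Y_k\|\le\tfrac52\kappa H^{3/2}+(\|Y_0\|+2Hb)\rho^k.$$

*Proof:* Put $K=\|Y_0\|+2Hb$ and $R_j=Y_j-F^\alpha_ju$. Then $R_{j+1}=(1-\alpha)R_j+\alpha\gamma Pf_j$. We show by induction that

$$|R_j|\le\kappa\gamma P\psi+(K-b)\rho^j.$$

This holds at $j=0$. If it holds at $j$, then Lemma 2 gives $|Y_j(s,a)|\le\kappa\psi(s)+K\rho^j$, and the same bound holds for $|f_j(s)|$. The claim at $j+1$ follows from

$$(1-\alpha)(K-b)+\alpha\gamma K=K-b-\alpha(K/H-b)\le K-b-\beta K/2\le\rho(K-b).$$

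The bound on $|Y_j|$ at $j=k$ proves the lemma. ∎

We will apply Lemma 3 twice. The average $\bar Q_k$ obeys the recursion of Q-learning, but with noise smaller by a factor $\sqrt H$, so the first application bounds its error sharply. The second application bounds $Q_k-\bar Q_k$ well enough to control the variance of that noise.

**Theorem 1:** Let Expected Sarsa use update (1), and assume the following:

1) $S$ and $A$ are finite and $\gamma<1$.
2) Rewards lie in $[0,1]$ and the initial entries lie in $[0,H]$.
3) The learning rates and estimation policy are those of Algorithm 1.
4) Every round ends with probability one.

Then, with probability at least $1-\delta$, the last table $Q$ and the final estimation policy $\pi$ satisfy

$$\|Q-Q^*\|\le\varepsilon,\qquad\|V^\pi-V^*\|\le\varepsilon.$$

The number of updates per pair is

$$2mn=O\Big(\Big(\frac{H^3L}{\varepsilon^2}+\frac{mH^3}{\varepsilon}\Big)\ln\frac{2H}{\varepsilon}\Big).$$

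The same holds for $m=1$ when the rounds are synchronous sweeps.

*Proof:* The count follows from the definitions. We will use

$$15H^2\rho^n\le\eta,\qquad 6|X|ne^{-L}\le\delta.\tag{3}$$

The first inequality follows from the choice of $n$. For the second, put $\Gamma=|X|H/(\eta\delta)\ge20$. Since $\alpha\ge\eta^2/(4H^2L)$, we have $6|X|n/\delta\le1428\,\Gamma^3\ln^2\Gamma\le\Gamma^7=e^L$.

*Step 1: One round.* All entries and targets stay in $[0,H]$. Each entry therefore moves by at most $\alpha H$ during a round. Let $V_k(s)$ be the entry of $Q_k$ at the base action of $s$.

We may draw in advance the outcomes $(r_i,s_i')$, $i\le m$, that each pair will receive at its first $m$ visits in the round. These outcomes are independent of each other and of the earlier history, whatever the order in which the behavior uses them. Define

$$z_k(x)=\frac1m\sum_{i=1}^m\big(r_i+\gamma V_k(s_i')-TV_k(x)\big).$$

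Given the earlier history, each term in this sum has mean zero, absolute value at most $H$, and standard deviation at most $\sigma(x)+\|V_k-V^*\|$. Adding up the updates of the round gives

$$Q_{k+1}=(1-\alpha)Q_k+\alpha(TV_k+z_k+e_k),\qquad\|e_k\|\le2\alpha H+\theta H\le3\theta H.\tag{4}$$

Here $e_k$ accounts for exploration and for the movement of the table within the round. Its bound holds surely, and the order of visits enters only through $e_k$.

*Step 2: The recursion of the average.* In Steps 2–4, write $V_k(s)=Q_k(s,a_k(s))$ for $0\le k\le n$. Define $\tilde V_k$ by

$$\bar V_{k+1}=(1-\beta)\bar V_k+\beta\tilde V_k.$$

This is the quantity used in the targets of [17]. We show that $V_k$ is close to it on average, by comparing successive maximizers as in online learning [21].

Evaluating $\bar Q_{k+1}$ at $a_k(s)$ and at $a_{k+1}(s)$ gives $V_k(s)\le\tilde V_k(s)\le Q_k(s,a_{k+1}(s))$. Consequently,

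$$0\le\tilde V_k-V_k\le V_{k+1}-V_k+\alpha H.$$

The weights in $F_k^\lambda$ increase up to $\lambda$, and $0\le V_j\le H$. Summation by parts thus gives $F^\lambda_k(V_{j+1}-V_j)\le\lambda H$. Hence $0\le F^\lambda_k(\tilde V-V)\le2\alpha H$. With $e_k'=e_k-\gamma P(\tilde V_k-V_k)$, we obtain

$$Q_{k+1}=(1-\alpha)Q_k+\alpha(T\tilde V_k+z_k+e_k'),\qquad\|F_k^\lambda e'\|\le5\theta H=\eta/H.\tag{5}$$

Put $D_k=Q_k-\bar Q_k$ and $y_k=(\beta/\alpha)D_k+\bar Q_k-T\bar V_k$. The definition of $y_k$ gives the first equation below, and subtracting it from (5) gives the second:

$$\bar Q_{k+1}=(1-\alpha)\bar Q_k+\alpha(T\bar V_k+y_k),\tag{6}$$

$$D_{k+1}=(1-\alpha)D_k+\alpha\big(\gamma P(\tilde V_k-\bar V_k)+z_k+e'_k-y_k\big).\tag{7}$$

Since $T$ is affine and $D_{k+1}-(1-\beta)D_k=Q_{k+1}-Q_k$,

$$y_{k+1}-(1-\beta)y_k=\frac\beta\alpha(Q_{k+1}-Q_k)+\beta(Q_k-T\tilde V_k)=\beta(z_k+e_k').$$

Let $\Delta=\|Q_0-Q^*\|\le H$. We conclude that

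$$y_k=(1-\beta)^ky_0+F_k^\beta(z+e'),\qquad\|y_0\|\le2\Delta.\tag{8}$$

*Step 3: Errors in the averaging phase.* We show that, with high probability, for all $k\le n$,

$$\|V_k-V^*\|\le\sqrt H+20H\Delta\rho^k.\tag{9}$$

Let $\hat z_j=z_j$ if (9) holds at $j$, and let $\hat z_j=0$ otherwise. Then $F_k^\lambda\hat z(x)$ is a sum of martingale differences bounded by $\lambda H/m$. By (2) and Minkowski's inequality, their conditional variances sum to at most

$$\frac\lambda m\big(w(x)+20\sqrt2\,H\Delta\rho^k\big)^2.$$

We have $\lambda HL/m\le1/4$ and $w\ge\sqrt H$. Lemma 1 therefore gives

$$|F_k^\lambda\hat z|\le2\sqrt{\lambda L/m}\,(w+20H\Delta\rho^k)$$

for both values of $\lambda$ and all $k\le n$, outside an event of probability at most $4|X|ne^{-L}$. As $2\sqrt{\alpha L/m}\le\eta/H$ and $20\eta\le1$, this implies

$$|F_k^\alpha\hat z|\le\eta H^{-1}w+\Delta\rho^k,\qquad|F_k^\beta\hat z|\le\eta H^{-3/2}w+\Delta\rho^k.\tag{10}$$

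Work on the event (10), and suppose that (9) holds at all indices below $k$. Then (10) holds for $z$ itself at all indices up to $k$. By (5), (8) and (2), for $j\le k$,

$$|y_j|\le2\eta H^{-3/2}w+3\Delta\rho^j,\qquad|F_j^\alpha y|\le2\eta H^{-3/2}w+4\Delta\rho^j.\tag{11}$$

Subtract $Q^*=TV^*$ in (6), and apply Lemma 3 with $f_j=\bar V_j-V^*$. This yields

$$\|\bar Q_k-Q^*\|\le5\eta+9H\Delta\rho^k.\tag{12}$$

Next, observe that

$$|\tilde V_j(s)-\bar V_j(s)|=|\bar V_{j+1}(s)-\bar V_j(s)|/\beta\le\max_a|D_j(s,a)|.$$

By (5), (10) and (11), Lemma 3 applies to (7) with $\kappa=4\eta/H$ and $b=5\Delta$. Since $D_0=0$, it gives $\|D_k\|\le10\eta\sqrt H+10H\Delta\rho^k$. As $V_k(s)=\bar V_k(s)+D_k(s,a_k(s))$, we get

$$\max\{\|Q_k-Q^*\|,\|V_k-V^*\|\}\le15\eta\sqrt H+19H\Delta\rho^k.\tag{13}$$

This proves (9) at $k$. By induction, (11)–(13) hold throughout the phase.

*Step 4: The recorded policy.* We certify $\hat\pi$ by a Bellman inequality, adapting the monotonicity argument of [9]. Put

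$$h_k=6H^2\rho^k,\qquad\kappa=2\eta H^{-3/2},\qquad U=\max_{0\le k\le n}(\bar V_k-h_k).$$

We claim that $\bar Q_k\le TU+\kappa w+h_k$ for all $k\le n$. At $k=0$ this holds because $U\ge-h_0$, so that $TU+h_0\ge6H$.

Suppose that it holds at $k<n$. We have $T\bar V_k\le TU+\gamma h_k$, and (11) gives $y_k\le\kappa w+h_k/(2H)$. Then (6) yields

$$\bar Q_{k+1}\le TU+\kappa w+(1-\beta/2)h_k\le TU+\kappa w+h_{k+1},$$

which proves the claim.

For each state $s$, use the claim at the index that defines $\hat\pi(s)$. It gives $U(s)\le(TU+\kappa w)(s,\hat\pi(s))$. By Lemma 2, the function $U'=U-\kappa\psi$ therefore satisfies $U'(s)\le TU'(s,\hat\pi(s))$. Iterating this inequality gives $U'\le V^{\hat\pi}$. From (12) and (3),

$$V^{\hat\pi}\ge\bar V_n-h_n-5\eta\ge V^*-10\eta-15H^2\rho^n\ge V^*-11\eta.\tag{14}$$

Exploring with probability $\theta$ changes the value of a policy by at most $\theta H^2\le\eta$. This proves the assertion about $\pi$.

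*Step 5: The evaluation phase.* Condition on a history in which (14) holds, and restart the round index at zero. Now $V_k(s)=Q_k(s,\hat\pi(s))$. Let $\Delta'=\|Q_0-Q^{\hat\pi}\|\le H$.

Let $P_{\hat\pi}$ be the transition matrix on pairs under $\hat\pi$, and put $M=(1-\alpha)I+\alpha\gamma P_{\hat\pi}$. By (4),

$$Q_k-Q^{\hat\pi}=M^k(Q_0-Q^{\hat\pi})+\sum_{j<k}\alpha M^{k-1-j}(z_j+e_j).$$

The matrix $M$ is nonnegative with row sums $1-\beta$. So the first term has norm at most $\Delta'\rho^k$, and the $e_j$ contribute at most $3\theta H^2\le\eta$. Lemma 2 also gives

$$\sum_{i\ge0}\alpha M^i\sigma^2=(I-\gamma P_{\hat\pi})^{-1}\sigma^2\le2H^2.$$

Replace $z_j$ by zero whenever $\|V_j-V^*\|>\sqrt H+2\Delta'\rho^j$. Each entry of the resulting noise term is a sum of martingale differences, one per sample, bounded by $\alpha H/m$. Entries of powers of $M$ are at most one. Using (2), the conditional variances thus sum to at most

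$$\frac\alpha m\sum_{j<k}\alpha M^{k-1-j}\big(3\sigma^2+3H+12\Delta'^2\rho^{2j}\big)\le\frac\alpha m\big(9H^2+24H\Delta'^2\rho^{2k}\big).$$

By Lemma 1, the modified noise term has norm at most $3\eta+\Delta'\rho^k$ for all $k\le n$, outside an event of probability at most $2|X|ne^{-L}$. If no replacement occurred before round $k$, these bounds and (14) give

$$\max\{\|Q_k-Q^*\|,\|V_k-V^*\|\}\le15\eta+2\Delta'\rho^k.\tag{15}$$

Since $15\eta\le\sqrt H$, no replacement occurs in round $k$ either. So (15) holds for all $k\le n$. At $k=n$, its right side is at most $16\eta\le\varepsilon$. By (3), the total failure probability is at most $\delta$. ∎

## V. Bias Analysis

This section shows that the usual policies cannot attain the rate of Theorem 1. A policy that is nearly greedy on the current table overestimates when actions are tied. A softer policy loses value when they are not tied. We prove that no schedule avoids both errors.

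Consider $N$ synchronous sweeps from $Q_0=0$, with deterministic learning rates $\alpha_0,\dots,\alpha_{N-1}\in[0,1]$ and two actions. Call the policy *standard* if it has the following form. When the two entries of a state differ by $d>0$ in sweep $k$, the lower action has probability $p_k(d)$, where $p_k$ is a deterministic nonincreasing function with values in $[0,\frac12]$.

This class includes Q-learning, for which $p_k=0$, and all epsilon-greedy and Boltzmann schedules. The schedules may depend on $N$ and $\gamma$.

**Theorem 2:** There is a universal constant $c>0$ with the following property. For every $\gamma\ge3/4$, every $N$, all such learning rates and every standard policy, some MDP with two states and two actions has

$$E\|Q_N-Q^*\|\ge c\min\{H,\;H^2/\sqrt N\}.$$

*Proof:* By appending sweeps with learning rate zero, we may assume that $N\ge H^2$. Let $g=c_0H/\sqrt N$, where the universal constant $c_0\in(0,1)$ is chosen below.

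We use two MDPs. Each has a state $s$ and an absorbing state with reward zero, whose entries stay zero. Write $d_k=Q_k(s,1)-Q_k(s,2)$, and let $V_k$ be the policy's mean of $Q_k(s,\cdot)$.

In MDP I, both actions return to $s$, with rewards $1$ and $1-g$. Here $d_k=g\big(1-\prod_{j<k}(1-\alpha_j)\big)$. Put $\ell_k=Q_k(s,1)-V_k=d_kp_k(d_k)\ge0$. The error at the first action is

$$\mathcal E_1:=H-Q_N(s,1)=H\prod_k\Big(1-\frac{\alpha_k}H\Big)+\gamma\sum_k\alpha_k\ell_k\prod_{j>k}\Big(1-\frac{\alpha_j}H\Big).\tag{16}$$

MDP II is of the type used in [5], [6]. Both actions give reward $1$, return to $s$ with probability $\gamma$, and otherwise lead to the absorbing state. Their value is $G=1/(1-\gamma^2)\in[H/2,H]$. Let

$$\mu_k=\tfrac12E\{Q_k(s,1)+Q_k(s,2)\},\qquad b_k=EV_k-\mu_k=E\big\{|d_k|\big(\tfrac12-p_k(|d_k|)\big)\big\}\ge0.$$

Then $\mu_{k+1}-G=(1-\alpha_k/G)(\mu_k-G)+\alpha_k\gamma^2b_k$, and so

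$$\mathcal E_2:=\mu_N-G=-G\prod_k\Big(1-\frac{\alpha_k}G\Big)+\gamma^2\sum_k\alpha_kb_k\prod_{j>k}\Big(1-\frac{\alpha_j}G\Big).\tag{17}$$

It suffices to bound $\max\{\mathcal E_1,\mathcal E_2\}$ from below.

*Step 1: Selecting sweeps.* Call the sum of $\alpha_k$ over a set of indices its *mass*. We use $1-x\ge4^{-x}$ for $x\in[0,\frac12]$. If the total mass is below $6H$, then (16) gives $\mathcal E_1\ge4^{-6}H$ and we are done.

Otherwise, working backward from $N-1$, cut off $\lceil H\rceil$ consecutive blocks, each of mass in $[3,4)$. Together they have mass at most $5H$, so they are preceded by mass at least $H$. At least half of the blocks contain at most $2N/H$ indices.

Call $k$ *good* if it lies in one of these short blocks and the earlier indices of that block have mass at least one. In each short block, the indices that are not good have mass below two. The good indices therefore have total mass at least $H/2$.

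*Step 2: Fluctuations in MDP II.* We show that $E|d_k|\ge2g$ for every good $k$, provided $c_0$ is small enough. Suppose that $E|d_k|<2g$.

We have $d_k=Z_k$, where $Z$ is the martingale

$$Z_l=\sum_{j<l}\gamma\omega_jV_j\chi_j,\qquad\omega_j=\alpha_j\prod_{j<i<k}(1-\alpha_i).$$

Here $\chi_j$ is the difference of the two indicators of returning to $s$. It is independent of the past and takes each of the values $\pm1$ with probability $\gamma/H$.

Let $j<k$ lie in the block of $k$. Since mass at least $H$ precedes $j$,

$$EV_j\ge\mu_j\ge G(1-e^{-H/G})\ge H/4.$$

As $V_j\le H$, it follows that $\Pr(V_j\ge H/8)\ge1/7$. Put $u=28g$. From $E|Z_j|\le E|Z_k|<2g$ we get $\Pr(|Z_j|>u)\le1/14$. Hence

$$\Pr(V_j\ge H/8,\ |Z_j|\le u)\ge1/14.\tag{18}$$

Let $f$ be the continuously differentiable convex function with $f(0)=f'(0)=0$ whose second derivative is $1/(2u)$ on $(-2u,2u)$ and zero outside. Then $f(x)\le|x|$. For $|x|\le u$ and $t\ge0$,

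$$f(x+t)+f(x-t)-2f(x)\ge\frac1{2u}\int_{-u}^u(t-|y|)_+\,dy\ge\frac t2\min\{t/u,1\}.$$

Apply this with $x=Z_j$ and $t=\gamma\omega_jV_j$ on the event in (18), and use convexity off that event. For a universal $c_1>0$ that does not depend on $c_0$, we get

$$Ef(Z_{j+1})-Ef(Z_j)\ge c_1\omega_j\min\{\omega_jH/g,1\}.$$

For indices before the block, the left side is nonnegative by convexity.

The weights $\omega_j$ with $j<k$ in the block sum to at least $1-e^{-1}>\frac12$. Those below $H/(8N)$ sum to at most $\frac14$, because the block is short. Summing over the remaining indices and using $g\le c_0$ gives

$$2g>Ef(Z_k)\ge\frac{c_1}4\min\Big\{\frac{H^2}{8Ng},1\Big\}\ge\frac{c_1g}4\min\Big\{\frac1{8c_0^2},\frac1{c_0}\Big\}.$$

This is a contradiction for a sufficiently small universal $c_0$.

*Step 3: Adding the errors.* Let $k$ be good. In MDP I we have $g/2\le d_k\le g$, so $\ell_k\ge gp_k(g)/2$. In MDP II, Step 2 gives

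$$b_k\ge\big(\tfrac12-p_k(g)\big)E\{|d_k|\mathbf 1_{|d_k|\ge g}\}\ge\big(\tfrac12-p_k(g)\big)g.$$

Thus $\ell_k+b_k\ge g/4$, whatever the value of $p_k(g)$.

Now add (16) and (17). Their first terms have a nonnegative sum, since $G\le H$. For good $k$, both products over $j>k$ are at least $4^{-10}$. Therefore

$$\mathcal E_1+\mathcal E_2\ge\gamma^2\,4^{-10}\cdot\frac g4\cdot\frac H2,$$

which is at least a universal constant times $H^2/\sqrt N$. ∎

## VI. Results and Discussion

In this section we apply Theorem 1 to three ways of collecting data.

### A. Synchronous Sweeps

With $m=1$, Theorem 1 uses $\tilde O(H^3/\varepsilon^2)$ samples per pair, which matches the lower bound of [5] up to logarithms. Taking $\delta=\varepsilon/(2H)$ makes the expected error at most $2\varepsilon$.

*Discussion.* Algorithm 1 then uses a constant learning rate, which Theorem 2 allows. The factor $H$ between the two theorems is therefore due to the policy alone. Van Seijen et al. expected an advantage over Q-learning in on-line return on certain problems [4]. The two theorems establish an advantage in the worst-case accuracy of the learned values.

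### B. A Markov Trajectory

Suppose that a fixed behavior policy induces an irreducible chain on $X$, with smallest stationary probability $\mu_{\min}$. Let $\tau$ be the largest expected number of steps needed to execute a given pair, over all pairs and starting points.

**Corollary 1:** Let $m=\lceil\mu_{\min}\tau\rceil$. With probability at least $1-2\delta$, both conclusions of Theorem 1 hold and the total number of transitions, including those with $\alpha_t=0$, is

$$\tilde O\Big(\frac{H^3}{\mu_{\min}\varepsilon^2}+\frac{H^3\tau}{\varepsilon}\Big).$$

*Proof:* From any start, the expected time for $m$ visits to a pair is at most $\tau+(m-1)/\mu_{\min}\le2\tau$. Each stretch of $\lceil4\tau\rceil$ steps thus contains $m$ such visits with conditional probability at least $\frac12$. With probability at least $1-\delta$, no round then lasts more than $\lceil4\tau\rceil\lceil\log_2(2n|X|/\delta)\rceil$ steps. Multiply by $2n$ and use $\tau/m\le1/\mu_{\min}$. ∎

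*Discussion.* The leading term is smaller by a factor $H$ than the bound for Q-learning in [7]. It matches the leading term obtained with control variates in [11]. We make no claim that the second term is optimal.

### C. On-Policy Learning without a Deadline

Finally, we return to the setting of [4]. Suppose that every state can be reached from every other and that the agent follows its estimation policy. Within a round, this policy is fixed and gives every action positive probability, so every round ends with probability one.

Run Algorithm 1 repeatedly with $m=1$. Run $i=1,2,\dots$ uses accuracy $\varepsilon_i=2^{-i}$ and confidence parameter $\delta2^{-i}$, and starts from the table left by the previous run.

**Corollary 2:** For each pair, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. With probability one, the table converges to $Q^*$ and

$$\max_s\Big|\sum_a\pi_t(s,a)Q(s,a)-\max_aQ(s,a)\Big|\to0.\tag{19}$$

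With probability at least $1-\delta$, at the end of every run both the error of the table and the loss of the policy are $\tilde O(\sqrt{H^3/N})$, where $N$ is the number of rounds so far.

*Proof:* Run $i$ adds $2n\alpha\ge8H$ to the first sum. For a fixed MDP, it adds $2n\alpha^2=O(i4^{-i})$ to the second.

By the Borel–Cantelli lemma, with probability one the events in the proof of Theorem 1 hold in all but finitely many runs. Eventually, run $i$ thus starts with $\Delta\le\varepsilon_{i-1}$. By (13)–(15), both $\|Q_k-Q^*\|$ and $\|V_k-V^*\|$ are then $O(H\varepsilon_i)$ throughout that run. Exploration and movement within a round add at most $(\alpha+\theta)H\le\varepsilon_i$. This proves convergence and (19).

The last assertion follows from Theorem 1 and a union bound, since $N=\tilde O(H^3/\varepsilon_i^2)$ at the end of run $i$. ∎

*Discussion.* Condition (19) is the form of greediness in the limit used in the proof of [4, Theorem 1]. The optimal rate is thus attained within the conditions of that proof.

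The rate is measured in rounds and is asserted at the ends of runs. On-policy rounds can be very long, because exploration is rare, so Corollary 2 is not a regret bound.

## VII. Conclusion

We strengthened the convergence theorem for Expected Sarsa to a finite-sample bound that is minimax optimal up to logarithms. The update is unchanged, the behavior may depend arbitrarily on the past, and the policy needs one running average of the table. We also proved that greedy, epsilon-greedy and Boltzmann policies on the current table lose a factor $1/(1-\gamma)$ in synchronous sweeps, under all deterministic schedules. Two questions remain open: whether the averaged policy is also optimal for $\varepsilon>1$, and whether the evaluation phase can be dropped.
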